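# Is Isoperimetry the Only Obstacle to Push-forward Generation on Trees?

Claude

*Autonomous unpublished manuscript*

## Abstract

A map that turns Gaussian noise into a target distribution has a Lipschitz constant at least as large as an explicit isoperimetric constant of the target. Salmona et al. (2022) proved this bound and showed that it is attained on the real line. We show that for distributions supported on a tree in $\mathbb R^d$, it can be improved by at most a universal factor. Every such distribution is generated exactly by a map whose Lipschitz constant is within this factor of the bound, whatever the number, depth and masses of the branches. On stars, the best factor is exactly $\sqrt2$. In contrast with the line, these generators need many latent variables, even in the plane. A number logarithmic in the inverse mass of the lightest branch is sufficient, and in general necessary. For every $p$, we also construct a planar distribution that is a Lipschitz image of the Gaussian measure in dimension $p+1$ but not in dimension $p$.

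## 1 Introduction

A push-forward generative model produces samples from $g_\#\mu_p$, where $\mu_p=\mathrm N(0,\mathrm{Id}_p)$ and $g:\mathbb R^p\to\mathbb R^d$ is the generator. Training is often stabilized by controlling Lipschitz constants (Miyato et al., 2018). It is therefore useful to know which distributions can be reached with a given value of $\mathrm{Lip}(g)$.

Salmona et al. (2022) gave a necessary condition. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. For a closed set $A$, write $A_r=\{x:\mathrm{dist}(x,A)\le r\}$. Their Theorem 1 states that if $\nu=g_\#\mu_p$ and $\mathrm{Lip}(g)\le L$, then
$$\nu(A_r)\ge\Phi\big(r/L+\Phi^{-1}(\nu(A))\big)\qquad\text{for all }A\text{ and all }r\ge0.\tag{1}$$
All their lower bounds for multimodal targets follow from (1). On the real line nothing is lost, because the monotone transport map has exactly the Lipschitz constant that (1) requires. This yields their Corollary 3, according to which optimal transport minimizes the Lipschitz constant when $d=1$. They leave the case $d>1$ open.

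We study how much (1) loses when the support of $\nu$ is a tree. Trees model modes joined by thin bridges, and they are the simplest supports on which monotone rearrangement is unavailable. One might expect the loss to grow with the size of the tree. Inequality (1) compares one set at a time with a half-space. A generator has to provide preimages for all the branches at once, and these must be nested or disjoint, with prescribed masses and distances.

**Contributions of the paper.** In Section 3 we prove the converse of (1) on all trees, up to a universal constant and with exact generation. In Section 3.1 we determine the best constant for stars. In Section 3.2 we show that no fixed latent dimension suffices in the plane, and that each added dimension makes new distributions reachable. In Section 3.3 we obtain the order of the smallest total variation error for modes joined by a tree. Complete proofs are in the supplementary material.

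## 2 Related Works

Tanielian et al. (2020) use Gaussian isoperimetry to bound the precision of generators with disconnected targets. Issenhuth et al. (2023) combine this approach with the multi-bubble theorem of Milman and Neeman (2022), and propose simplicial partitions of the latent space. Our treatment of stars uses the same partitions and the same theorem. Tam et al. (2026) extend the isoperimetric bounds to moments of the Jacobian. These works do not give conditions under which a target can be generated exactly.

Sufficient conditions go back to the contraction theorem of Caffarelli (2000). They have been extended using heat flow (Kim and Milman, 2012), to log-Lipschitz perturbations (Fathi et al., 2024; Gwóźdź, 2026), and to infinite-dimensional noise (Mikulincer and Shenfeld, 2024). They rely on convexity or regularity of a density and do not apply to branching supports. On the line, the equivalence between isoperimetry and Lipschitz transport is classical; see Bobkov and Houdré (1997) for the exponential measure. We know of no earlier version for trees.

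Bailey and Telgarsky (2018) trade latent dimension against network size in approximate generation. Milman (2018) shows that a Lipschitz image inherits eigenvalue lower bounds from its source, and for a Gaussian source these depend on the dimension. Section 3.2 uses an isoperimetric form of that idea.

Our main construction borrows nested intervals from arithmetic coding, doubling scales from generic chaining (Talagrand, 2014), and the linear codes of Varshamov (1957).

## 3 Push-forward measures on trees

A *tree* $T\subset\mathbb R^d$ is a connected, acyclic union of finitely many segments and half-lines (the edges) that meet only at their endpoints (the vertices). Let $\nu$ be a probability measure on $T$, possibly with atoms. Let $\rho$ be the density of its absolutely continuous part with respect to length. A point $x$ inside an edge cuts $T$ in two, and we write $m(x)$ for the mass of either side. Define
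$$\Lambda(\nu)=\operatorname*{ess\,sup}_{x\in T}\frac{I(m(x))}{\rho(x)},\qquad\text{with }0/0=0 .$$
Applying (1) to one side of $x$ and letting $r\to0$ gives
$$g_\#\mu_p=\nu\quad\Longrightarrow\quad\mathrm{Lip}(g)\ge\Lambda(\nu).\tag{2}$$

We root $T$ at a median $o$, that is, a point such that every component of $T\setminus\{o\}$ has mass at most $1/2$. We count $o$ as a vertex and orient the edges away from it. The *branch* of an edge $e$ consists of $e$ without its initial vertex, together with all its descendants. We denote its mass by $m_e$, and the smallest positive $m_e$ by $a(\nu)$.

**Theorem 1.** *There are universal constants $K$ and $C$ with the following property. Let $\nu$ be a probability measure on a tree in $\mathbb R^d$ with $0<\Lambda(\nu)<\infty$. Then there are $p\le C\log(1/a(\nu))$ and $g:\mathbb R^p\to\mathbb R^d$ such that*
$$g_\#\mu_p=\nu\qquad\text{and}\qquad\mathrm{Lip}(g)\le K\,\Lambda(\nu).$$

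*Sketch of proof.* We move down the tree while maintaining the latent set that is sent beyond the current point. Along an edge this set is eroded, and at a vertex it is split in prescribed proportions. Its perimeter must stay within a constant factor of that of a half-space of equal mass.

Splitting by a new half-space at every vertex fails. After $b$ balanced splits, the ratio of perimeter to mass is of order $b$, whereas $\sqrt b$ is required. We therefore draw the binary digits of a uniform variable $U$ in blocks of doubling length, each from the Voronoi cells of a code, and we split according to the value of $U$.

This creates a second difficulty, since a long erosion acts on all the earlier blocks at once. To remove it, a random selector occasionally skips the early blocks and reads their digits from a single later block. Skipping is rare at first, but it dominates among the points that survive a long erosion. ∎

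The excluded case $\Lambda(\nu)=0$ is that of a Dirac mass. Since $K$ does not depend on the tree, the theorem passes to arbitrary real trees, that is, geodesic metric spaces in which any two points are joined by a unique arc.

**Corollary 2.** *If a probability measure on a complete separable real tree satisfies (1), then it is a weak limit of $KL$-Lipschitz images of standard Gaussian measures.*

### 3.1 The exact loss on stars

A *star* is a tree whose edges, called arms, share a common vertex. For $n\ge2$, let $\nu_n$ be the measure on $n$ half-lines from the origin of $\mathbb R^2$ with density $\varphi(x+\Phi^{-1}(1-1/n))$ at distance $x$ along each of them. Then $\Lambda(\nu_n)=1$ and $a(\nu_n)=1/n$.

**Theorem 3.** *Every probability measure $\nu$ on a star with $\Lambda(\nu)<\infty$ is a $\sqrt2\,\Lambda(\nu)$-Lipschitz image of a standard Gaussian measure. The constant $\sqrt2$ is optimal: in any latent dimension, $g_\#\mu_p=\nu_n$ implies*
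$$\mathrm{Lip}(g)\ge\frac{\sqrt2\;\mathbb E\max_{i\le n}Z_i}{n\,I(1/n)}\;\xrightarrow[n\to\infty]{}\;\sqrt2,\qquad Z\sim\mu_n .$$

*Sketch of proof.* Give each arm a shifted Gaussian score. The highest score selects the arm, and its lead over the second determines the position along the arm. The lead is a standard Gaussian variable plus an independent term, so concavity of $I$ bounds its density. The lower bound follows from the multi-bubble theorem. ∎

### 3.2 Lower bounding the latent dimension

On the line, one latent variable is as good as any number of them. Planar stars behave very differently.

**Theorem 4.** *(i) If $g_\#\mu_p=\nu_n$, then*
$$\mathrm{Lip}(g)\ge\frac{\sqrt p\,\big(n^{1/p}/16-1\big)}{1+\sqrt{2\log n}}.$$
*(ii) For every $p\ge1$, there is a compactly supported probability measure on $\mathbb R^2$ that is a $1$-Lipschitz image of $\mu_{p+1}$ and is not a Lipschitz image of $\mu_p$.*

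*Sketch of proof.* The preimages of $n$ arms are disjoint subsets of $\mathbb R^p$, so their total perimeter is at least of order $n^{1/p}$. In dimension $p+1$, order $n^{1/(p+1)}$ is achievable. For (ii) we use this gap at infinitely many values of $n$. ∎

By (i), generating $\nu_n$ with a bounded Lipschitz constant requires $p$ of order at least $\log n$. The latent dimension in Theorem 1 is therefore of optimal order. The same phenomenon occurs for densities with full support, which is the setting of Corollary 3 of Salmona et al.

**Corollary 5.** *For all $p$ and $L$, there is a smooth positive probability density on $\mathbb R^2$ that is a $2$-Lipschitz image of some standard Gaussian measure, but is not an $L$-Lipschitz image of $\mu_p$.*

Taking $p=2$ shows that their corollary does not extend to the plane, even up to a constant. Optimal transport maps have long been known to be irregular for nonconvex targets (Caffarelli, 1992). Here the obstruction applies to every map from $\mathbb R^p$.

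### 3.3 Total variation error for multimodal targets

Let $\nu$ be carried by the vertices of a bounded tree $T$, with every $m_e>0$. Let $\mathcal E(L)$ be the infimum of $d_{\mathrm{TV}}(g_\#\mu_p,\nu)$ over all $p$ and all $L$-Lipschitz maps $g$ with values in $T$.

**Corollary 6.** *Let $S=\sum_e|e|\,I(m_e)$, where $|e|$ is the length of $e$. Then*
$$S\le\liminf_{L\to\infty}L\,\mathcal E(L)\le\limsup_{L\to\infty}L\,\mathcal E(L)\le KS .$$

Thus the errors that (1) forces on the individual bridges add up, and a single generator attains their sum up to the factor $K$.

## 4 Discussion

On trees, the bound of Salmona et al. determines the smallest possible Lipschitz constant up to a universal factor. The same holds for finite products of measures on trees, by taking products of generators in one direction and projections in the other. For these targets, an improvement of (2) by an unbounded factor must use more information about the generator. Theorem 4 shows that the latent dimension is such information.

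We have not determined the best $K$ for general trees. It is at least $\sqrt2$, and we made no attempt to optimize the constants in the proof. We make no claim about general supports with cycles or of higher dimension. Finally, the results concern the existence of generators and do not address whether training finds them.

---

## S1 Organization of the supplementary material

Section S2 proves Theorem 1, and Section S3 proves the other statements. The letter $C$ denotes universal constants that may change from line to line.

We write $\Psi=1-\Phi$ and $t=\Psi^{-1}$, so that $I\circ\Psi=\varphi$ and $t'=-1/I$. We use the following standard facts.

- For $x\ge0$, we have $x\le\varphi(x)/\Psi(x)\le x+1$ and $2\Psi(x)\le e^{-x^2/2}$.
- The function $I$ is concave, and $I(u)\sim u\sqrt{2\log(1/u)}$ as $u\to0$. Hence $u\sqrt{\log(1/u)}\le C\,I(u)$ on $(0,1/2]$.
- If $f$ is nondecreasing and $h$ is nonincreasing, then $\mathbb E[f(W)h(W)]\le\mathbb Ef(W)\,\mathbb Eh(W)$. This is Chebyshev's association inequality.

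## S2 Proof of Theorem 1

### S2.1 Generating one edge

Let $\Lambda=\Lambda(\nu)<\infty$. In this subsection the root may be any vertex. Fix an edge $e$ with $0<m_e<1$. For $x\in[0,|e|)$, let $m(x)$ be the mass of the part of its branch lying strictly beyond the point at distance $x$ along $e$. Then $m$ is right-continuous and $m(0)=m_e$.

Where $m>0$, the function $t\circ m$ is nondecreasing with almost everywhere derivative $\rho/I(m)$. Therefore
$$y-x\le\Lambda\,\big(t(m(y))-t(m(x))\big)\qquad\text{whenever }x<y\text{ and }m(y)>0.\tag{S1}$$

**Lemma S1.** *Let $R$ be a real random variable and $M(s)=\mathbb P(R>s)$. Suppose that $M(s_e)=m_e$, and that on $[s_e,\infty)$ the function $M$ is locally Lipschitz with $-M'\le\kappa I(M)$ almost everywhere. Then there is a nondecreasing $\kappa\Lambda$-Lipschitz function $\ell:\mathbb R\to[0,|e|]$, vanishing on $(-\infty,s_e]$, such that*
$$\mathbb P(\ell(R)>x)=m(x)\qquad\text{for all }x\in[0,|e|).$$
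*Moreover, $\ell(s)=|e|$ whenever $s\ge s_e$ and $M(s)\le\inf m$.*

*Proof.* The hypothesis makes $t\circ M$ a $\kappa$-Lipschitz function on $[s_e,\infty)$. In particular $M$ never vanishes. For $s\ge s_e$, set
$$\ell(s)=\inf\{x\in[0,|e|):m(x)\le M(s)\},$$
with $\ell(s)=|e|$ if the set is empty. This is finite, since $m$ tends to $0$ on a half-line. Also $\ell(s_e)=0$, and we extend $\ell$ by zero to the left.

We have $\ell(R)>x$ exactly when $R>s_e$ and $M(R)<m(x)$. This event has probability $m(x)$, because $M$ is continuous on $[s_e,\infty)$.

Let $s_e\le s<s'$ and $\ell(s)=x<y<\ell(s')$. Then $m(x)\le M(s)$ and $m(y)>M(s')$. By (S1), $y-x\le\kappa\Lambda(s'-s)$, which proves the Lipschitz bound.

Finally, suppose $0<M(s)\le\inf m$. Then $m$ is strictly decreasing by (S1), so the set defining $\ell(s)$ is empty. ∎

### S2.2 The latent variables

Fix $J\ge1$, and put $N=2^J$ and $\tau_i=2^{i/2}$. The latent vector consists of independent standard Gaussian parts: blocks numbered $0,\dots,J$, a selector, and one scalar $\zeta$.

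**Blocks.** Let $b=2^i$. There is a binary $8b\times b$ matrix $G$ such that $Gc$ has at least $2b$ nonzero entries for every nonzero $c\in\mathbb F_2^b$. Indeed, by Hoeffding's inequality, a uniformly random matrix fails with probability at most $2^be^{-b}<1$. We may replace any zero row of $G$ by a nonzero row. The unit vectors $u_c=(8b)^{-1/2}((-1)^{(Gc)_k})_k\in\mathbb R^{8b}$ then satisfy
$$\langle u_c,u_{c'}\rangle\le\tfrac12\quad(c\ne c'),\qquad\sum_cu_c=0 .$$
Block $i$ is a standard Gaussian vector $z\in\mathbb R^{8b}$. Define
$$D_{i,c}(z)=\Big(\min_{c'\ne c}\frac{\langle z,u_c-u_{c'}\rangle}{1-\langle u_c,u_{c'}\rangle}\Big)_+ .$$
Each linear form here has norm $2/|u_c-u_{c'}|\le2$, so $D_{i,c}$ is $2$-Lipschitz. Almost surely, $D_{i,c}>0$ for exactly one $c$, which we call the *label* of the block. Its *depth* is $D_i=\max_cD_{i,c}$.

The coordinate sign changes given by the codewords preserve the Gaussian measure and permute the $u_c$ transitively. Hence the label is uniform and independent of the depth.

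Write $z=xu_c+y$ with $y\perp u_c$. Then $D_{i,c}=(x-W)_+$, where
$$W=\max_{c'\ne c}\frac{\langle y,u_{c'}\rangle}{1-\langle u_c,u_{c'}\rangle}$$
is independent of $x$. The numerators sum to zero, so $W\ge0$. Also $W$ is a maximum of fewer than $2^b$ centered Gaussian variables of variance at most $4$, so $\mathbb EW\le3\tau_i$.

Let $S_i(r)=\mathbb P(D_i>r)=2^b\,\mathbb E\Psi(r+W)$ for $r\ge0$. The facts in Section S1 give
$$r\le-\frac{S_i'(r)}{S_i(r)}\le r+4\tau_i,\qquad\text{and hence}\qquad e^{-r^2/2-4\tau_ir}\le S_i(r)\le e^{-r^2/2}.\tag{S2}$$

**Selector.** The selector is a standard Gaussian vector $(\xi_0,\dots,\xi_J)$. Put
$$W_j=\tau_j+\max_{i\ne j}(|\xi_i|-\tau_i),\qquad D_j^*=(|\xi_j|-W_j)_+,\qquad D^*=\max_jD^*_j .$$
Each $D_j^*$ is $\sqrt2$-Lipschitz. Almost surely, $D^*_j>0$ for exactly one $j$, which we call the *type*. For $r\ge0$, let
$$w_j(r)=\mathbb P(D_j^*>r)=2\,\mathbb E\Psi\big((r+W_j)_+\big).$$

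Since $\sum_i\mathbb E(|\xi_i|-\tau_i)_+\le1$, we have $\mathbb E(W_j)_+\le2\tau_j$. As above, this gives $-w_j'(r)/w_j(r)\le r+3\tau_j$. Markov's inequality gives $\mathbb P(W_j\le4\tau_j)\ge1/2$, and so $w_j(0)\ge\Psi(4\tau_j)$. Finally, $W_j\ge\tau_j-\sqrt2\ge-1$. Together these yield
$$-\frac{w_j'(r)}{w_j(r)}\le r+3\tau_j,\qquad e^{-r^2/2-C\tau_j(r+\tau_j)}\le w_j(r)\le\min\big\{e^{r-r^2/2},\,e^{1-\tau_j^2/4}\big\}.\tag{S3}$$

The total latent dimension is $p=8(2N-1)+J+2\le17N$.

**The variable $U$.** Suppose the type is $j$. We form a word of $N$ binary digits. The first $2^j$ digits are the label of block $j$. For each $i>j$, the digits in positions $2^{i-1}+1,\dots,2^i$ are the first half of the label of block $i$. Blocks $0,\dots,j-1$ are not used, and ties are broken in any fixed way.

Let $U$ be the number in $[0,1)$ with this binary expansion, plus $2^{-N}\Phi(\zeta)$. Then $U$ is uniform on $[0,1)$. Moreover $U$, the selector and the depths $D_0,\dots,D_J$ are mutually independent.

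**The depth of an interval.** A *cell of generation* $k\le J$ is a dyadic interval of length $2^{-2^k}$. All intervals are closed on the left and open on the right.

Let $Q\subset[0,1)$ be an interval and let $u\in Q$. Let $k_Q(u)$ be the first generation in which the cell containing $u$ lies inside $Q$, with $k_Q(u)=\infty$ if there is none. If $k_Q(u)<\infty$, set $\beta_Q(u)=\infty$. Otherwise set
$$\beta_Q(u)=2^N\operatorname{dist}\big(u,\mathbb R\setminus(Q\cap B)\big),$$
where $B$ is the cell of generation $J$ containing $u$.

Define $\delta_Q=0$ if $U\notin Q$. If $U\in Q$ and the type is $j$, define
$$\delta_Q=\min\Big\{D^*,\ D_j,\ \min_{j<i\le\min(k_Q(U),J)}D_i,\ \beta_Q(U)\Big\}.\tag{S4}$$
Almost surely, $\delta_Q>0$ on $\{U\in Q\}$.

We claim that $\delta_Q$ is a $2$-Lipschitz function of the latent vector. A sequence $\alpha=(j,c_j,\dots,c_k)$ of a type and labels determines a cell $B_\alpha$ of generation $k$. It also determines the $2$-Lipschitz function
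$$H_\alpha=\min\{D_j^*,D_{j,c_j},\dots,D_{k,c_k}\},$$
which vanishes unless the type and labels agree with $\alpha$. Now $\delta_Q$ is the maximum of the following functions:

- $H_\alpha$, for every $\alpha$ with $B_\alpha\subset Q$;
- $\min\big\{H_\alpha,\ 2^N\operatorname{dist}\big(\min B_\alpha+2^{-N}\Phi(\zeta),\,\mathbb R\setminus(Q\cap B_\alpha)\big)\big\}$, for every $\alpha$ with $k=J$ and $B_\alpha\not\subset Q$.

All of these are $2$-Lipschitz, which proves the claim.

### S2.3 The rate of erosion

The next lemma is where the selector is needed. Its bound has no factor counting the blocks that are being eroded.

**Lemma S2.** *Let $0\le k\le J$ and $0\le\sigma_1\le\dots\le\sigma_k$. For $s\ge0$, put $r_i=(s-\sigma_i)_+$ and*
$$F(s)=\sum_{j=0}^JP_j(s),\qquad P_j(s)=w_j(s)\,S_j(s)\prod_{i=j+1}^kS_i(r_i).$$
*Then $F(s)\le e^{-s^2/2}$, and $-F'(s)\le C(s+\tau_k)F(s)$ for almost every $s$.*

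*Proof.* The first claim follows from (S2) and $\sum_jw_j(0)=1$.

Fix $s>0$ different from every $\sigma_i$. Let $l$ be the largest $i\in\{1,\dots,k\}$ with $r_i\ge\tau_i$, or $l=0$ if there is none. Put $X_j=\sum_{i=j+1}^lr_i$, which is zero for $j\ge l$. We have $r_i<\tau_i$ for $i>l$, and $\sum_{i\le k}\tau_i\le C\tau_k$. Thus (S2) and (S3) give
$$-P_j'/P_j\le2s+C\tau_k+C\tau_j+X_j .$$
It remains to bound the means of $\tau_j$ and $X_j$ under the weights $\pi_j=P_j/F$.

*The mean of $\tau_j$.* By (S2) and (S3), $F\ge P_k\ge e^{-C_1(s+\tau_k)^2}$ for a universal constant $C_1$, and $P_j\le e^{1-\tau_j^2/4}$. Hence $\pi_j\le e^{1-\tau_j^2/8}$ whenever $\tau_j^2\ge8C_1(s+\tau_k)^2$. It follows that
$$\sum_j\pi_j\tau_j\le\sqrt{8C_1}\,(s+\tau_k)+C .$$

*The mean of $X_j$.* We may assume $l\ge1$. For $1\le i\le l$ we have $1\le\tau_l\le r_l\le r_i\le s$. Therefore, for $j<l$,
$$\pi_j\le\frac{P_j}{P_l}=\frac{w_j(s)S_j(s)}{w_l(s)S_l(s)}\prod_{i=j+1}^lS_i(r_i)\le\exp\Big(C_2\tau_ls-\frac12\sum_{i=j+1}^lr_i^2\Big)\le\exp\big(\tau_l(C_2s-X_j/2)\big),$$
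with $C_2$ universal. In the middle inequality, the terms in $s^2$ from (S2) and (S3) cancel exactly.

Consequently $\pi_j\le e^{-X_j/4}$ whenever $X_j\ge4C_2s$. Since $X_j\ge l-j$ and $xe^{-x/4}\le8e^{-x/8}$, we obtain
$$\sum_j\pi_jX_j\le4C_2s+8\sum_{j<l}e^{-(l-j)/8}\le C(s+1).\qquad∎$$

We can now handle an arbitrary sequence of splits and erosions.

**Lemma S3.** *There is a universal constant $K_0$ such that, for every $a\in(0,1/2]$, one can choose $N\le C\log(1/a)$ with the following property. Let $[0,1)=Q_0\supset Q_1\supset\dots\supset Q_h$ be intervals, and let $0=s_0\le s_1\le\dots\le s_h$. Put*
$$R=\min_{0\le q\le h}(s_q+\delta_{Q_q}),\qquad M(s)=\mathbb P(R>s).$$
*Then $M$ is locally Lipschitz on $[s_h,\infty)$. If $a\le M(s_h)\le1/2$, then $-M'\le K_0I(M)$ almost everywhere on $[s_h,\infty)$.*

*Proof.* For $s\ge s_h$, the event $R>s$ forces $U\in Q_h$. We partition $Q_h$ into pieces. First take its maximal dyadic subintervals of length at least $2^{-N}$. There are at most two of each length. What remains consists of at most two *end pieces*, each strictly contained in a cell of generation $J$.

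Give a dyadic piece of length $2^{-b}$ the index $b$, and give the end pieces the index $N$. At most four pieces have any given index.

Fix a piece $\Pi$ of index $b_\Pi$. Each $k_{Q_q}$ is constant on $\Pi$. Indeed, a cell that meets a dyadic piece either contains it or lies inside it, and a cell that meets an end piece contains it. Also $k_{Q_q}\le k_{Q_h}$ on $\Pi$. Put
$$k=\min(k_{Q_h},J),\qquad\sigma_i=\min\{s_q:k_{Q_q}\ge i\}\quad(1\le i\le k).$$
The $\sigma_i$ are nondecreasing, and $\tau_k^2\le2b_\Pi+1$. By (S4), if $U\in\Pi$ and the type is $j$, then
$$R=\min\Big\{D^*,\ D_j,\ \min_{j<i\le k}(\sigma_i+D_i),\ \beta(U)\Big\},\qquad\text{where }\beta=\min_q(s_q+\beta_{Q_q}).$$

Let $F_\Pi$ be the function of Lemma S2 for these $\sigma_i$, and let $\lambda_\Pi(s)$ be the length of $\{u\in\Pi:\beta(u)>s\}$. By independence,
$$M(s)=\sum_\Pi\lambda_\Pi(s)F_\Pi(s)\qquad(s\ge s_h).$$
For a dyadic piece, $\lambda_\Pi$ is constant. For an end piece, it is the length of an interval that shrinks from both ends at speed $2^{-N}$, so it vanishes for $s\ge s_h+1/2$.

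Thus $M$ is locally Lipschitz. Lemma S2 gives $M\le e^{-s^2/2}$ and
$$-M'\le C\sum_\Pi\lambda_\Pi F_\Pi\big(s+\sqrt{b_\Pi+1}\big)+4\cdot2^{-N}\mathbf 1_{\{s\le s_h+1/2\}} .$$

Suppose that $0<M\le1/2$. We have $s\le\sqrt{2\log(1/M)}$. We separate the pieces according to whether $2^{-b_\Pi}\ge M$, and use $\lambda_\Pi F_\Pi\le2^{-b_\Pi}$ for the small ones. This gives
$$\sum_\Pi\lambda_\Pi F_\Pi\sqrt{b_\Pi+1}\le CM\sqrt{\log(1/M)}+4\sum_{b:\,2^{-b}<M}2^{-b}\sqrt{b+1}\le CM\sqrt{\log(1/M)} .$$
Hence there is a universal $K_0$ such that $-M'\le K_0I(M)$ at almost every such $s$ for which $M(s)\ge2^{-N}$ or $s>s_h+1/2$.

Let $N\ge2$ be the smallest power of two with $2^{-N}<\Psi(t(a)+K_0/2)$. Then $N\le C\log(1/a)$. As long as $M\ge2^{-N}$, the function $t\circ M$ grows at rate at most $K_0$, starting from a value at most $t(a)$. So $M$ cannot reach $2^{-N}$ on $[s_h,s_h+1/2]$, and the inequality holds almost everywhere on $[s_h,\infty)$. ∎

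### S2.4 Construction of the generator

Discard the edges with $m_e=0$, and take $N$ from Lemma S3 with $a=a(\nu)$. We assign to each edge $e$ an interval $Q_e$, a time $s_e$ and a $2$-Lipschitz function $R_e$ of the form in Lemma S3, such that $\mathbb P(R_e>s_e)=m_e$.

We start from a fictitious edge ending at the root, with interval $[0,1)$, time $0$, function $\delta_{[0,1)}$ and mass $1$. Suppose that $e$ has been treated and has child edges $f$.

1. By continuity, choose $s_e'\ge s_e$ with $\mathbb P(R_e>s_e')=\sum_fm_f$.
2. Cut $Q_e$ into consecutive intervals $Q_f$ with $\mathbb P(R_e>s_e',\,U\in Q_f)=m_f$. This is possible because $U$ has no atoms.
3. Set $s_f=s_e'$ and $R_f=\min\{R_e,\ s_f+\delta_{Q_f}\}$. Then $\mathbb P(R_f>s_f)=m_f$.

If $e$ has no child, set $s_e'=\infty$.

Every actual edge satisfies $a\le m_e\le1/2$. Lemmas S3 and S1 therefore provide a $K_0\Lambda$-Lipschitz function $\ell_e$, equal to $0$ up to $s_e$ and to $|e|$ from $s_e'$ on. Let $v_e$ be the unit direction of $e$, and define
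$$g=o+\sum_e\ell_e(R_e)\,v_e .$$

*The law of $g$.* If $f$ is a child of $e$, then $R_f>s_f$ implies both $R_e>s_e'$ and $U\in Q_f$. So at every latent point, the edges with $R_e>s_e$ form a path from the root. On all of them except possibly the last, $\ell_e(R_e)=|e|$. Hence $g$ takes its values in $T$.

Moreover, $g$ lies strictly beyond the point at distance $x$ along $e$ exactly when $\ell_e(R_e)>x$. By Lemma S1, this has the probability prescribed by $\nu$. These probabilities determine the law, so $g_\#\mu_p=\nu$.

*The Lipschitz constant.* The sets $\{s_e<R_e<s_e'\}$ are pairwise disjoint, by the same description of the path. Outside its own set, $\ell_e(R_e)$ is at its minimum or its maximum, so its gradient vanishes almost everywhere there. Thus the Jacobian of $g$ has norm at most $2K_0\Lambda$ almost everywhere.

Theorem 1 follows with $K=2K_0$ and $p\le17N$. ∎

## S3 Proofs of the other results

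### S3.1 Proof of Corollary 2

Let $\nu$ be the measure, and let $T_k$ be the subtree spanned by the first $k$ points of a dense sequence. The nearest-point projection onto $T_k$ is $1$-Lipschitz and converges pointwise to the identity. The projected measures $\nu^{(k)}$ therefore satisfy (1) and converge weakly to $\nu$. In particular $\Lambda(\nu^{(k)})\le L$.

Realize $T_k$ in a Euclidean space with pairwise orthogonal edges of the same lengths, and apply Theorem 1. The generator sends a segment $[z,z']$ to a curve in $T_k$ of length at most $KL|z-z'|$. It is therefore $KL$-Lipschitz for the tree metric. ∎

### S3.2 Proof of Theorem 3

**Upper bound.** Dirac masses are trivial. If $\nu$ is carried by a single arm, we move the center of the star to a median. We root the star at its center and place the center at the origin. An atom at the center is treated as an arm of length zero, and arms of zero mass are discarded. This leaves $n\ge2$ arms with masses $m_i\in(0,1)$.

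Let $Z\sim\mu_n$ and consider the convex differentiable function
$$\lambda\mapsto\mathbb E\max_i(Z_i-\lambda_i)+\sum_im_i\lambda_i .$$
It is unchanged when a constant is added to every $\lambda_i$, and it is at least $\sum_im_i(\lambda_i-\min_j\lambda_j)$. So it has a minimizer $\lambda$. Put
$$R_i=Z_i-W_i,\qquad W_i=\lambda_i+\max_{j\ne i}(Z_j-\lambda_j).$$
The first-order condition reads $\mathbb P(R_i>0)=m_i$. Each $R_i$ is $\sqrt2$-Lipschitz, and the sets $\{R_i>0\}$ are disjoint.

Since $W_i$ is independent of $Z_i$, we have $M_i(s):=\mathbb P(R_i>s)=\mathbb E\Psi(s+W_i)$. By Jensen's inequality,
$$-M_i'(s)=\mathbb E\,I\big(\Psi(s+W_i)\big)\le I(M_i(s)).$$
Lemma S1 with $\kappa=1$ gives $\Lambda$-Lipschitz functions $\ell_i$, and we take $\ell_i=0$ for the atom. As in Section S2.4, the map $g=\sum_i\ell_i(R_i)v_i$ has law $\nu$ and is $\sqrt2\,\Lambda$-Lipschitz.

**Lower bound.** The Gaussian perimeter $\mathrm{Per}(A)$ is the infimum of $\liminf_k\int|\nabla u_k|\,d\mu_p$ over Lipschitz functions $u_k:\mathbb R^p\to[0,1]$ converging to $\mathbf 1_A$ in $L^1(\mu_p)$.

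**Lemma S4.** *Let $\Sigma$ be a closed union of segments or half-lines from the origin. Let $g$ be Lipschitz, with $g_\#\mu_p$ carried by $\Sigma$. Let $e$ be an arm such that $e\setminus\{0\}$ is relatively open in $\Sigma$, and suppose that $g_\#\mu_p$ has a density bounded by $\bar\rho$ on $e\setminus\{0\}$. Then $A=g^{-1}(e\setminus\{0\})$ satisfies $\mathrm{Per}(A)\le\mathrm{Lip}(g)\,\bar\rho$.*

*Proof.* By continuity, $g$ takes all its values in $\Sigma$. Any segment from $A$ to its complement contains a zero of $g$. Hence $h=|g|\mathbf 1_A$ is $\mathrm{Lip}(g)$-Lipschitz. The functions $u_\eta=\min(1,h/\eta)$ converge to $\mathbf 1_A$ as $\eta\to0$, and
$$\int|\nabla u_\eta|\,d\mu_p\le\frac{\mathrm{Lip}(g)}\eta\,\mu_p(0<h<\eta)\le\mathrm{Lip}(g)\,\bar\rho .\qquad∎$$

Suppose $g_\#\mu_p=\nu_n$. After adding unused coordinates, we may assume $p\ge n$. The preimages $A_1,\dots,A_n$ of the open arms have measure $1/n$ each and partition $\mathbb R^p$ up to a null set. By Lemma S4,
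$$\sum_i\mathrm{Per}(A_i)\le\mathrm{Lip}(g)\,n\,I(1/n).\tag{S5}$$

Milman and Neeman (2022) proved the following for $2\le n\le p+1$. Among partitions of $\mathbb R^p$ into $n$ sets of equal Gaussian measure, the total Gaussian perimeter is minimized by the Voronoi cells of $n$ equidistant points with barycenter $0$.

Up to a rotation, these cells are $\{z:z_i=\max_{j\le n}z_j\}$. Each interface has Gaussian area $\sqrt2\int\varphi^2\Phi^{n-2}$. Hence
$$\sum_i\mathrm{Per}(A_i)\ge\sqrt2\,n(n-1)\int\varphi^2\Phi^{n-2}=\sqrt2\,n\int x\,\varphi(x)\Phi(x)^{n-1}dx=\sqrt2\;\mathbb E\max_{i\le n}Z_i ,$$
where the first equality is an integration by parts. Both $\mathbb E\max_iZ_i$ and $nI(1/n)$ are asymptotic to $\sqrt{2\log n}$, which gives the limit. ∎

### S3.3 Proof of Theorem 4

**Lemma S5.** *If $A_1,\dots,A_n\subset\mathbb R^p$ are disjoint and each has Gaussian measure $\alpha/n>0$, then*
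$$\sum_i\mathrm{Per}(A_i)\ge\sqrt p\,\big(\alpha^{3/2}n^{1/p}/16-1\big).$$

*Proof.* Let $B$ be the centered ball of radius $r=\sqrt{4p/\alpha}$, so that $\mu_p(B^c)\le\alpha/4$. At least $n/2$ indices satisfy $\mathrm{vol}(A_i\cap B)\le2\,\mathrm{vol}(B)/n$. Over these indices, the masses $\mu_p(A_i\cap B)$ sum to at least $\alpha/4$.

The Sobolev inequality of Federer and Fleming (1960) states that $p\,\omega_p^{1/p}\|w\|_{p/(p-1)}\le\int|\nabla w|$ for $w\in W^{1,1}(\mathbb R^p)$, where $\omega_p$ is the volume of the unit ball. Apply it to the Gaussian density multiplied by Lipschitz approximations of $\mathbf 1_{A_i}$. Hölder's inequality on $A_i\cap B$ then gives, for the chosen indices,
$$\mu_p(A_i\cap B)\le\frac rp\Big(\frac2n\Big)^{1/p}\Big(\mathrm{Per}(A_i)+\int_{A_i}|z|\,d\mu_p\Big).$$
Summing, and using $\int|z|\,d\mu_p\le\sqrt p$ and $2^{1/p}\le2$, proves the lemma. ∎

*Proof of (i).* Inequality (S5) holds for every $p$. Combine it with Lemma S5 for $\alpha=1$, and with $nI(1/n)\le1+\sqrt{2\log n}$.

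*Proof of (ii).* Let $P=p+1$. Applying $\Phi$ to each coordinate is a $1$-Lipschitz map from $\mu_P$ to the uniform measure on $(0,1)^P$. For each $k\ge1$, divide the cube $(2^{-k},2^{1-k})^P$ into $n_k=M_k^P$ equal open subcubes, where $M_k=4^{kpP}$. Enumerate all these subcubes as $\Gamma_1,\Gamma_2,\dots$ and set
$$f(y)=\sum_{q\ge1}\operatorname{dist}(y,\Gamma_q^c)\,\big(\cos(1/q),\sin(1/q)\big).$$
The subcubes are disjoint, so $f$ is $1$-Lipschitz. Let $\nu$ be the image of the uniform measure under $f$. Its support is a union of segments from the origin whose lengths tend to zero. This support is compact, and each arm without the origin is relatively open in it.

Each of the $n_k$ arms coming from the $k$-th cube has mass $2^{-kP}/n_k$. Its density is at most the surface area of a subcube, hence at most $2PM_k/n_k$.

Suppose that $g_\#\mu_p=\nu$ with $g$ Lipschitz. Lemmas S4 and S5 give
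$$2PM_k\,\mathrm{Lip}(g)\ge\sqrt p\,\big(2^{-3kP/2}M_k^{1+1/p}/16-1\big)=\sqrt p\,\big(2^{kP/2}M_k/16-1\big).$$
This fails for large $k$. ∎

### S3.4 Proof of Corollary 5

By Theorem 4(i), we can choose $n$ such that $\nu_n$ is not an $L$-Lipschitz image of $\mu_p$. Let $g$ be the $\sqrt2$-Lipschitz generator of $\nu_n$ from Theorem 3. For $0<\sigma\le1$, the map $(z,z')\mapsto g(z)+\sigma z'$ is $2$-Lipschitz. It generates $\nu_n*\mathrm N(0,\sigma^2\mathrm{Id}_2)$, which has a smooth positive density.

Suppose these measures had $L$-Lipschitz generators $g_\sigma$ on $\mathbb R^p$ along a sequence $\sigma\to0$. The points $g_\sigma(0)$ would be bounded, by tightness. By the Arzelà–Ascoli theorem, a subsequence would converge locally uniformly to an $L$-Lipschitz generator of $\nu_n$. This is a contradiction, so every sufficiently small $\sigma$ gives the required density. ∎

### S3.5 Proof of Corollary 6

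Fix $K'>K$. For large $L$, let $\nu^L$ be the sum of $(1-K'S/L)\nu$ and the measure with constant density $K'I(m_e)/L$ on each edge $e$. Then $d_{\mathrm{TV}}(\nu^L,\nu)=K'S/L$. The mass beyond an interior point of $e$ tends uniformly to $m_e$, so $\Lambda(\nu^L)=(1+o(1))L/K'$. By Theorem 1, $\nu^L$ has an $L$-Lipschitz generator for large $L$. Letting $K'\downarrow K$ gives the upper bound.

Conversely, let $g$ be $L$-Lipschitz with values in $T$ and with total variation error $\varepsilon$. By (2), its law has density at least $L^{-1}\min_{|u-m_e|\le\varepsilon}I(u)$ on each edge $e$. The open edges are $\nu$-null, so
$$L\varepsilon\ge\sum_e|e|\min_{|u-m_e|\le\varepsilon}I(u).$$
Since $\mathcal E(L)\to0$ by the upper bound, the lower bound follows. ∎
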